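# Square-root acceleration of the self-adaptive Yosida algorithm with a constant parameter for stiff split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the order of the iteration count of the self-adaptive Yosida approximation algorithm, run with a constant parameter $\mu\ne1$ and without inertia, on stiff split feasibility problems in Hilbert spaces. These problems have two curvature scales with a large ratio $\kappa$. They include consistent problems with one affine set, one arbitrary closed convex set and an error bound, when the linear operator is scaled to be small. The results concern segments of starting points along a stiff direction, with a stiff component of moderate size. For $1/2<\mu<1$, the cost per digit of accuracy is of order $\kappa$. For every $\mu>1$ it drops to order $\sqrt\kappa$, outside a small proportion of each segment and for iteration counts $\sqrt\kappa\ll n\le\kappa^{0.501}$. For affine problems with two spectral clusters whose lowest mode is excited, the error in this range is $\exp\{-(2-2\sqrt{1-1/\mu}+o(1))\,n/\sqrt\kappa\}$. The algorithm uses no momentum, randomization or spectral information. The acceleration comes from a Boole transformation hidden in the step size.

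**Keywords:** split feasibility problem; Yosida approximation; self-adaptive step size; Polyak step size; acceleration; Boole transformation

**Mathematics Subject Classification:** 47H05, 47J25, 65K10, 37E10

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $B:H_1\to H_2$ be a bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [7] asks for a point of
$$\Theta=\{z\in\mathcal C:Bz\in\mathcal Q\},$$
where $\mathcal C$ and $\mathcal Q$ are closed convex sets. It is the normal cone case of the split variational inclusion problem $0\in M_1(z)$, $0\in M_2(Bz)$ [6].

The classical methods [5, 6] need a bound on $\|B\|$. López et al. [17] removed this requirement with a step size of Polyak type [18]. Dilshad et al. [9] combined such a step with inertia and with the Yosida approximations $J^{M_i}_{\mu_i}$:
$$u_n=z_n+\phi_n(z_n-z_{n-1}),\qquad z_{n+1}=u_n-\eta_n\big[J^{M_1}_{\mu_1}u_n+B^*J^{M_2}_{\mu_2}Bu_n\big],$$
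$$\eta_n=\frac{\|J^{M_1}_{\mu_1}u_n\|^2+\|J^{M_2}_{\mu_2}Bu_n\|^2}{\|J^{M_1}_{\mu_1}u_n+B^*J^{M_2}_{\mu_2}Bu_n\|^2}.$$
They obtained weak convergence for $\min\{\mu_1,\mu_2\}>1/2$ and summable inertial terms. Their result gives no rate and does not distinguish between admissible parameters.

For the SFP with $\mu_1=\mu_2=\mu$ and $\phi_n=0$, the scheme reads
$$z_{n+1}=z_n-\frac1\mu\,\frac{2f(z_n)}{\|\nabla f(z_n)\|^2}\nabla f(z_n),\qquad f(z)=\tfrac12\operatorname{dist}^2(z,\mathcal C)+\tfrac12\operatorname{dist}^2(Bz,\mathcal Q).\tag{1.1}$$
Thus the Yosida parameter acts as a relaxation factor, and $\mu=2$ gives Polyak's classical step.

Is this step faster than a well-chosen constant step, or only easier to compute? Under an error bound, the usual analysis gives both of them a cost of order $\kappa$, the condition number. For Polyak's step this is sharp in the worst case [11]. In experiments, however, under-relaxed steps of this kind behave chaotically and converge much faster [19, 21, 22], in contrast with the zigzag of exact steepest descent [2]. Rigorous $\sqrt\kappa$ rates without momentum are known for quadratic or separable objectives when the reciprocal steps are designed to follow the arcsine law [3, 15, 20]. Those methods use spectral bounds or estimates. Davis et al. [8] accelerate descent along a ravine by deliberately alternating short steps and Polyak steps. We know of no earlier proof of a $\sqrt\kappa$ law for the unmodified deterministic iteration (1.1).

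We prove such a law for problems with two curvature scales. Assumption 3.1 specifies these problems and the admissible segments of starting points. Write $D_n=\operatorname{dist}(z_n,\Theta)$.

- If $1/2<\mu<1$, then $D_n\ge c\,e^{-Cn/\kappa}D_0$ throughout the segment (Theorem 3.1(i)).
- If $\mu>1$ and $\sqrt\kappa\ll n\le\kappa^{0.501}$, then $\log(D_0/D_n)$ has exact order $n/\sqrt\kappa$ outside a small part of the segment (Theorem 3.1(ii)). No smoothness of $\mathcal Q$ is needed, and the constants do not depend on the dimension.
- If, in addition, the problem is affine with two spectral clusters and its lowest mode is excited, the constant is $2(1-\sqrt{1-1/\mu})$ (Theorem 3.2).

The mechanism is as follows. The ratio $s$ of the stiff residual to the soft residual nearly follows the generalized Boole transformation $s\mapsto(1-\lambda)s-\lambda/s$, where $\lambda=1/\mu$. For $\lambda<1$ this map preserves the Cauchy law; see [1, 16] for maps of this type. Hence $s$ comes within $\kappa^{-1/2}$ of zero about once in $\sqrt\kappa$ iterations, and each visit produces a step of order $\kappa$.

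The approximation fails precisely at these visits, where the true dynamics folds. We show that convexity makes the folds nondegenerate and that the statistics are restored after each long step. The proof borrows the idea of standard curves from [10] and that of rare entrances from [12].

## 2. Preliminaries

We assume that $\Theta\neq\emptyset$. The Yosida approximation of a maximal monotone $M$ is $J^M_\mu=\mu^{-1}[I-(I+\mu M)^{-1}]$. For the normal cone of $\mathcal C$ it equals $\mu^{-1}(I-P_{\mathcal C})$, which gives (1.1).

**Lemma 2.1.** *Let $0<\lambda<2$, $z\notin\Theta$, $\gamma=2\lambda f(z)/\|\nabla f(z)\|^2$ and $z^+=z-\gamma\nabla f(z)$. Then*
$$\|z^+-p\|^2\le\|z-p\|^2-2(2-\lambda)\gamma f(z)\qquad(p\in\Theta).$$

*Proof.* The function $\sqrt{2f}$ is convex, so $\langle\nabla f(z),z-p\rangle\ge2f(z)$. Expand the square. □

**Definition 2.1.** Put $F(s)=(1-\lambda)s-\lambda/s$. Let $\mathbb T=\mathbb R/\pi\mathbb Z$ carry normalized length $m$, and let $|x|$ denote the distance from $x\in\mathbb T$ to $0$. For $0<\lambda<1$, define $G:\mathbb T\to\mathbb T$ by $\tan G(x)=F(\tan x)$.

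**Lemma 2.2.** *The map $G$ is analytic, preserves $m$, and satisfies $G'\ge\Lambda:=1/\max\{\lambda,1-\lambda\}>1$. For $V=\{|x|\le h\}$, $h\le\pi/4$ and $k\ge1$,*
$$m(V\cap G^{-k}V)\le C(\lambda)h^2.\tag{2.1}$$

*Proof.* With $e(x)=((1-\lambda)^2\sin^2x+\lambda^2\cos^2x)^{1/2}$, direct calculation gives
$$(\cos G,\sin G)=\pm\frac{(\sin x\cos x,\ \sin^2x-\lambda)}{e(x)},\qquad G'=\frac{(1-\lambda)\sin^2x+\lambda\cos^2x}{e(x)^2}\ge\Lambda.\tag{2.2}$$
In the coordinate $x$, the Cauchy law $m_\sigma$ of scale $\sigma$ has density $\sigma/(\sin^2x+\sigma^2\cos^2x)$ with respect to $m$. The function $F$ preserves the upper half-plane and its boundary. Also $F(i\sigma)=i\sigma^+$, where
$$\sigma^+=(1-\lambda)\sigma+\lambda/\sigma\ge2\sqrt{\lambda(1-\lambda)}.$$
By Poisson's formula, $G$ sends $m_\sigma$ to $m_{\sigma^+}$. Taking $\sigma=1$ proves invariance. On $V$, the density of $m_h$ is at least $1/(2h)$, while the densities of its images are at most $C(\lambda)$. This proves (2.1). □

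**Lemma 2.3.** [4, 13] *Let $\mathcal L\varphi(x)=\sum_{G(y)=x}\varphi(y)/G'(y)$. There are $C>0$ and $\vartheta\in(0,1)$ such that every $\varphi$ of bounded variation satisfies*
$$\operatorname{Var}\mathcal L\varphi\le\Lambda^{-1}\operatorname{Var}\varphi+C\|\varphi\|_1,\qquad\Big\|\mathcal L^k\varphi-\int\varphi\,dm\Big\|_\infty\le C\vartheta^k\operatorname{Var}\varphi.$$

Finally, the elementary integral $\int_{\mathbb R}\log|1+b/u^2|\,du=2\pi\sqrt{b_+}$, valid for real $b$, gives for $a,\theta>0$
$$-\frac1\pi\int_{\mathbb R}\log\Big|1-\frac{\lambda a}{u^2+\theta}\Big|\,du=2\Big(\sqrt\theta-\sqrt{(\theta-\lambda a)_+}\Big)=:\varkappa(a,\theta).\tag{2.3}$$

## 3. Main results

Multiplying $f$ by a positive constant does not change (1.1), and we allow such a normalization. Fix $K,K_0\ge1$ and write $\epsilon=1/\kappa$.

**Assumption 3.1.** There are $z^*\in\Theta$, an orthogonal projection $P$ and a radius $R_*\in(0,\infty]$ with the following properties.

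**(A1)** We have $f(z)=\frac12\|P(z-z^*)\|^2+g(z)$, where $\nabla g$ is $K\epsilon$-Lipschitz.

**(A2)** We have $2f(z)\ge\epsilon\operatorname{dist}^2(z,\Theta)$ whenever $\|z-z^*\|\le2R_*$.

**(A3)** The starting points are $z_0=\bar z_0+rb$, $1\le r\le2$, and they lie within $R_*$ of $z^*$. Here $\bar z_0\notin\Theta$ minimizes $f$ on $\bar z_0+\operatorname{ran}P$, and $b\in\operatorname{ran}P$ satisfies
$$K_0^{-1}\le\|b\|/\sqrt{2f(\bar z_0)}\le K_0\sqrt\kappa.$$

**Remark 3.1.** Let $\mathcal C$ be affine and let $\mathcal Q$ be any closed convex set. Suppose that $2f\ge\beta_0^2\operatorname{dist}^2(\cdot,\Theta)$ on the ball in (A2). Replacing $(B,\mathcal Q)$ by $(\tau B,\tau\mathcal Q)$, $0<\tau\le1$, leaves $\Theta$ unchanged. The new problem satisfies (A1) and (A2), with $P$ the projection onto the normal space of $\mathcal C$ and
$$\kappa=(\tau\beta_0)^{-2},\qquad K=\max\{1,\|B\|^2/\beta_0^2\}.$$

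**Algorithm 3.1.** *Step 0:* Choose $\mu>1/2$ and $z_0$, and put $\lambda=1/\mu$.

*Step 1:* If $z_n\in\Theta$, put $z_{n+1}=z_n$. Otherwise compute
$$\gamma_n=2\lambda f(z_n)/\|\nabla f(z_n)\|^2,\qquad z_{n+1}=z_n-\gamma_n\nabla f(z_n).$$

From now on $\mu\ne1$, $z^*=0$ and $\kappa$ is large. Unless stated otherwise, the constants $c,C$ and those implicit in $O$ and $\asymp$ depend only on $\mu,K,K_0$. We set
$$U=\kappa^{1/100},\qquad h=U\sqrt\epsilon=U^{-49},\qquad C_0=2K_0+|1-\lambda|^{-1}.$$

### 3.1. Coordinates and short steps

For $z\in H_1$ put $\zeta=(I-P)z$, and let $\bar z=\zeta+\bar y(\zeta)$ minimize $f$ on $\zeta+\operatorname{ran}P$. Since $\bar y=-P\nabla g(\zeta+\bar y)$, the map $\bar y$ is $C\epsilon$-Lipschitz. Define
$$\rho(\zeta)=\sqrt{2f(\bar z)},\qquad\theta(\zeta)=\kappa\|\nabla\rho(\zeta)\|^2\quad\text{where }\rho>0.$$
The function $\rho$ is convex, being a partial minimum of $\sqrt{2f}$. The gradient of $\rho^2/2$ equals $\nabla f(\bar z)$ and is $K\epsilon$-Lipschitz. Hence $\theta\le K$, and $\nabla\rho$ is locally $C\epsilon/\rho$-Lipschitz.

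By Lemma 2.1, (A2) applies to every iterate $z$ and to its $\bar z$. Convexity of $\sqrt{2f}$ therefore gives $1\le\theta\le K$ along the iteration.

Write
$$z=\bar z+\rho sw,\qquad s=\tan x,$$
where $w\in\operatorname{ran}P$ is a unit vector. The pair $(s,w)$ is defined up to a common sign. The Lipschitz bound on $\rho$ and (A2) show that, for iterates,
$$\operatorname{dist}(z,\Theta)\asymp\sqrt\kappa\,\rho\qquad\text{if }|s|\le C_0\sqrt\kappa.\tag{3.1}$$

We will follow Lipschitz curves of iterates. A dot denotes the derivative along the curve, which exists almost everywhere. A superscript $+$ denotes the value after one step. Put
$$d=|\sin x|,\qquad d_1=|\sin^2x-\lambda|,\qquad\iota=\Big|\frac{\dot s}s\Big|=\frac{|\dot x|}{|\sin x\cos x|},\qquad\nu=\epsilon\Big(\frac{\|\dot\zeta\|}\rho+\|\dot w\|\Big).$$
Define the remainders
$$R(v)=\frac{\nabla g(\bar z+v\rho sw)-\nabla g(\bar z)}{\rho s},\qquad R=R(1),\qquad R_0=2\int_0^1\langle R(v),w\rangle\,dv.$$
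The Lipschitz bounds give
$$\frac{|\dot\rho|}\rho\le\frac{C\nu}{\sqrt\epsilon},\quad\|(\nabla\rho)^{\cdot}\|\le C\nu,\quad\|R\|+|R_0|\le C\epsilon,\quad\|\dot R\|+|\dot R_0|\le C\Big(\epsilon\iota+\frac\nu d\Big).\tag{3.2}$$
We have $\nabla f(z)=\rho[\nabla\rho+s(w+R)]$ and $2f(z)=\rho^2[1+s^2(1+R_0)]$. Since $w\perp\nabla\rho$, one step is given exactly by
$$\gamma d^2=\frac{\lambda(1+d^2R_0)}{1+2\langle w,R\rangle+\|R+\nabla\rho/s\|^2},\qquad\zeta^+=\zeta-\gamma\rho[\nabla\rho+s(I-P)R],\tag{3.3}$$
$$\rho^+s^+w^+=\rho s(1-\gamma)(w+Y),\qquad Y=\frac{\gamma X}{\gamma-1},\qquad X=PR+\frac{\bar y(\zeta^+)-\bar y(\zeta)}{\gamma\rho s}.\tag{3.4}$$
We use (3.4) only when $\gamma\ne1$ and $Y$ is small, and we take $w^+=(w+Y)/\|w+Y\|$.

**Lemma 3.1.** *Suppose that $|s|\le C_0\sqrt\kappa$, $d\ge h/2$ and $d_1\ge\sqrt\epsilon/U$. Put $\omega=\epsilon/(d^2d_1)$. Then $\omega\le CU^{-2}$ and $s^+=e^\chi F(s)$, where*
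$$|\chi|\le C\omega,\qquad|\dot\chi|\le C(\omega\iota+\nu/d)/d_1.\tag{3.5}$$
*Moreover,*
$$\epsilon\gamma+\sqrt\epsilon\,\|\zeta^+-\zeta\|/\rho+|\log(\rho^+/\rho)|\le C\epsilon/d^2,\tag{3.6}$$
$$\nu^+\le(1+C/U)\nu+C(\epsilon^{3/2}/d^2+\epsilon^2/d_1^2)\iota.\tag{3.7}$$
*If $\lambda<1$, then also*
$$|x^+-G(x)|\le C\epsilon/d,\qquad|\dot x^+-G'(x)\dot x|\le C(\omega|\dot x|+\nu),\tag{3.8}$$
$$\nu^+\le(1+C/U)\nu+C(\epsilon^{3/2}/d^3+\epsilon U^2)|\dot x|.\tag{3.9}$$

*Proof.* Since $d+d_1\ge c$, we have $\omega\le C(\epsilon/d^2+\epsilon/d_1)\le CU^{-2}$.

Put $\varpi=\epsilon\iota/d^2+\nu/d$. Call a quantity *small* if it is $O(\epsilon/d^2)$ and its derivative is $O(\varpi)$. By (3.2), (3.3) and $\sqrt\epsilon\le d$, the quantity $\gamma d^2-\lambda$ is small. Thus $\gamma\asymp d^{-2}$ and $|\dot\gamma/\gamma|\le C(\iota+\nu/d)$. Using also $\sqrt\epsilon|s|\le C_0$, we find that $\sqrt\epsilon(\zeta^+-\zeta)/\rho$ is small.

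The gradient of $\log\rho$ is $O(\sqrt\epsilon/\rho)$ and is locally $C\epsilon/\rho^2$-Lipschitz. Hence $\log(\rho^+/\rho)$ is small too. This proves (3.6).

The numerator $\bar y(\zeta^+)-\bar y(\zeta)$ in $X$ has derivative $O(\rho(\nu+\sqrt\epsilon\varpi))$, and $\gamma|s|\ge c$. It follows that $\|X\|\le C\epsilon$ and $\|\dot X\|\le C\varpi$. Since $|d^2-\gamma d^2|\asymp d_1$, we obtain
$$\|Y\|\le C\epsilon/d_1,\qquad\|\dot Y\|\le C(\omega\iota+\nu/d)/d_1.$$
Now $F(s)=s(1-\lambda/d^2)$, so
$$\chi=\log\Big(1+\frac{\lambda-\gamma d^2}{d^2-\lambda}\Big)+\log\|w+Y\|-\log\frac{\rho^+}\rho.$$
Each term satisfies (3.5). For the second term, use $\langle w,\dot w\rangle=0$ and $|\langle Y,\dot w\rangle|\le C\nu/d_1$. The same estimates give
$$\nu^+\le(1+C\omega)\nu+C\sqrt\epsilon\,\varpi+C\epsilon\|\dot Y\|,$$
which implies (3.7).

To get (3.8), apply (3.5) to $x^+=\arctan(e^\chi\tan G(x))$ and use $|\sin2G(x)|\le Cd_1|\sin x\cos x|$ from (2.2). Finally, (3.9) follows from (3.7), because $|\cos x|\ge c\sqrt\epsilon$ and because $d,d_1\ge c$ near $x=\pi/2$. □

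### 3.2. Long steps

In Sections 3.2 and 3.3 we assume $\lambda<1$. For the coordinate $\zeta$ of an iterate and $u\ne0$, define
$$q=\frac\lambda{u^2+\theta(\zeta)},\qquad\rho_\zeta(q)=\frac{\rho\big(\zeta-q\kappa\rho(\zeta)\nabla\rho(\zeta)\big)}{\rho(\zeta)},\qquad\Psi_\zeta(u)=u\frac d{du}\log\frac{|u|q}{\rho_\zeta(q)}.$$
A step taken from $s=\sqrt\epsilon\,u$ will give $|s^+|$ close to $\sqrt\kappa\,|u|q/\rho_\zeta(q)$. The zeros of $\Psi_\zeta$ are the folds of this map.

**Lemma 3.2.** *We have $\rho_\zeta(q)\ge1-\theta q\ge1-\lambda$. The function $\Psi_\zeta(u)$ is bounded and $C$-Lipschitz in $u$. It is locally $C\sqrt\epsilon/\rho$-Lipschitz in $\zeta$. For $\delta\le c$, the set $\{u:|\Psi_\zeta(u)|\le\delta\}$ has length at most $C\delta$.*

*Proof.* The function $\rho_\zeta$ is convex, with $\rho_\zeta(0)=1$ and $\rho_\zeta'(0)=-\theta$. This gives the lower bound. Consequently $\rho_\zeta$ and $\rho_\zeta'$ are bounded, $C$-Lipschitz in $q$, and locally $C\sqrt\epsilon/\rho$-Lipschitz in $\zeta$. The formula
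$$\Psi_\zeta(u)=1-\frac{2u^2}{u^2+\theta}\Big(1-\frac{q\rho_\zeta'(q)}{\rho_\zeta(q)}\Big)$$
proves the regularity claims. It also shows that $\Psi_\zeta\to1$ as $u\to0$ and $\Psi_\zeta\to-1$ as $|u|\to\infty$, uniformly in $\zeta$.

It remains to treat $c\le|u|\le C$. There $|u|q=\Phi(q):=\sqrt{q(\lambda-\theta q)}$, $|dq/du|\asymp1$, and $|\Psi_\zeta|\asymp|\Phi'\rho_\zeta-\Phi\rho_\zeta'|$. Since $\Phi''=-\lambda^2/(4\Phi^3)$ and $\rho_\zeta$ is convex, we have almost everywhere
$$(\Phi'\rho_\zeta-\Phi\rho_\zeta')'=\Phi''\rho_\zeta-\Phi\rho_\zeta''\le-c.$$
The last claim follows. □

Put $V=\{|x|\le h\}$. Choose an integer $\ell\asymp\log\kappa$ with $\ell\ge2\log\kappa$ and $\vartheta^\ell\le\epsilon^{10}$, and let $N=\lceil\ell/h\rceil$.

**Lemma 3.3.** *Let $\xi_0\in\mathbb T$ have a probability density whose supremum and variation are at most $U^{33}$. Put $\xi_k=G^k\xi_0$, $T=\min\{k:\xi_k\in V\}$ and $\mathcal E=\{2\ell\le T\le N\}$. Then:*

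(i) *The law of $\xi_T$, restricted to $\mathcal E$, is within $CU^{-10}$ of the uniform probability on $V$ in total variation.*

(ii) *$m(V)\,\mathbb E[T;\mathcal E]=1+O(U^{-10})$.*

(iii) *$\mathbb E[\sum_{k<T}\psi(\xi_k);\mathcal E]\le Ch^{-1}\int\psi\,dm$ for every $\psi\ge0$.*

*Proof.* Let $\varphi_n$ be the density of $\xi_n$ on $\{T\ge n\}$, and put $\pi_n=\mathbb P(T\ge n)$. Since $\varphi_{n+1}=\mathcal L(1_{V^c}\varphi_n)$ and $\mathcal L1=1$, Lemma 2.3 gives $\|\varphi_n\|_\infty\le U^{33}$ and $\operatorname{Var}\varphi_n\le CU^{33}$. Hence $\mathbb P(T<2\ell)\le U^{-10}$, and
$$\varphi_n\le\mathcal L^\ell\varphi_{n-\ell}=\pi_{n-\ell}+O(\epsilon^9)\qquad(n\ge\ell).\tag{3.10}$$
For $k\ge\ell$, the density of $\xi_k$ is at most $2$. So (2.1) yields, for $n\ge2\ell$,
$$\int_V(\mathcal L^\ell\varphi_{n-\ell}-\varphi_n)\,dm\le\sum_{k=n-\ell}^{n-1}\mathbb P(\xi_k\in V,\ \xi_n\in V)\le C\ell h^2.$$
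Therefore
$$\int_V|\varphi_n-\pi_{n-\ell}|\,dm\le C\ell h^2.\tag{3.11}$$
In particular $\pi_{n+1}\le(1-m(V))\pi_n+C\ell h^2$, so $\pi_n\le e^{-m(V)(n-2\ell)}+C\ell h$. Thus $\pi_N\le C\ell h$ and $\sum_{n\le N}\pi_n\le C/h$.

Summing (3.11) shows that the density of $\xi_T$ on $\mathcal E$ is within $C\ell^2h$ of $\bar\pi1_V$ in $L^1$, where
$$\bar\pi=\sum_{n=2\ell}^N\pi_{n-\ell}=\mathbb E[T;\mathcal E]+O(\ell^2).$$
As $\mathbb P(\mathcal E)=1-O(U^{-10})$, this proves (i) and (ii). By (3.10), $\sum_{n\le N}\|\varphi_n\|_\infty\le\ell U^{33}+C/h\le C/h$, which proves (iii). □

### 3.3. Renewal after each long step

**Definition 3.1.** A *standard curve* $\Gamma$ is a Lipschitz curve of iterates with $\rho>0$, parametrized by $L=\log|s|$ on an interval of length $l$, such that
$$U^{-6}\le l\le\log2,\qquad K_0^{-1}\le|s|\le C_0\sqrt\kappa,\qquad\nu\le\sqrt\epsilon/(Ul).$$
It carries the probability $m_\Gamma=dL/l$. The values of $\zeta$ and $\theta$ at its midpoint are denoted by $\zeta_\Gamma$ and $\theta_\Gamma$.

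On a standard curve, $\sqrt\epsilon\|\zeta-\zeta_\Gamma\|/\rho\le C/U$. The segment in (A3) is a standard curve with $\nu=0$. Put $\Delta=\sqrt\epsilon/m(V)=\pi/(2U)$.

**Proposition 3.1.** *Every standard curve $\Gamma$ has finitely many subarcs $\Omega$ with disjoint interiors, together with numbers $p_\Omega,W_\Omega>0$, $n_\Omega\in\mathbb N$ and $u_\Omega\in[-U,U]$, such that the following hold.*

(i) *The next $n_\Omega$ steps map $\Omega$ bijectively onto a standard curve $\Gamma_\Omega$. The image of $m_\Gamma|_\Omega$ is at least $p_\Omega m_{\Gamma_\Omega}$.*

(ii) *On $\Omega$, the last of these steps satisfies*
$$\epsilon\gamma=\frac{\lambda(1+O(U^{-1/4}))}{u_\Omega^2+\theta_\Gamma}.$$
*The other steps satisfy $\epsilon\gamma_k\le CU^{-2}$ and $\sum\epsilon\gamma_k\le CW_\Omega$. The total change of $\log\rho$ is at least*
$$\log\Big(1-\frac{(1+CU^{-1/4})\lambda\theta_\Gamma}{u_\Omega^2+\theta_\Gamma}\Big)-CW_\Omega.$$

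(iii) *We have $n_\Omega\le2N$, $\sum p_\Omega W_\Omega\le CU^{-2}$ and $\sqrt\epsilon\sum p_\Omega n_\Omega=\Delta(1+O(1/U))$. If $\psi$ is $1$-Lipschitz and $|\psi|\le1$, then*
$$\sum p_\Omega\psi(u_\Omega)=\frac1{2U}\int_{-U}^U\psi\,du+O(U^{-6/5}).$$

*Proof.* **Step 1: reducing $|s|$.** Iterate as long as the minimum of $|s|$ on the curve exceeds $U^{25}$. During these steps $d,d_1\asymp1$, and Lemma 3.1 gives
$$L^+=L+\log(1-\lambda)+O(\sqrt\epsilon),\qquad\dot L^+=(1+O(\sqrt\epsilon))\dot L+O(\nu),$$
$$\nu^+\le(1+C/U)\nu+C\epsilon^{3/2}|\dot L|.$$
There are $O(\log\kappa)$ such steps, and initially $\nu\le U^{-45}$. At the end, therefore, $\dot L=1+O(U^{-44})$ and $\nu\le2U^{-45}$.

The resulting curve is a graph over an arc $I_*$ of angles, with $\nu/|\dot x|\le CU^{-20}$. The image of $m_\Gamma$ is at least $(1-U^{-3})\varphi_0m$, where $\varphi_0$ is the probability density on $I_*$ proportional to $1/|\sin x\cos x|$. This density satisfies the hypotheses of Lemma 3.3. In Steps 2–4 we count time from this curve.

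**Step 2: selecting orbits of $G$.** Let $\xi_0$ have density $\varphi_0$, and put $W=\sum_{k<T}\epsilon/|\xi_k|^2$. Call $\xi_0$ *good* if:

- (a) $\mathcal E$ holds, and $\xi_0$ is at distance at least $\sqrt\epsilon$ from the ends of $I_*$;
- (b) $|\xi_k|\ge h(1+U^{-3/2})$ for $k<T$;
- (c) $W\le U^{-1/4}$;
- (d) $u=\xi_T/\sqrt\epsilon$ satisfies $|u|\ge U^{-1/5}$ and $|\Psi_{\zeta_\Gamma}(u)|\ge U^{-1/5}$.

Lemma 3.3(iii) gives $\mathbb E[W;\mathcal E]\le CU^{-2}$. By Lemmas 3.2 and 3.3, the four conditions fail with probabilities $O(U^{-10})$, $O(U^{-3/2})$, $O(U^{-7/4})$ and $O(U^{-6/5})$, respectively.

Divide $V$ into equal intervals $J$ of length $|J|\asymp\sqrt\epsilon\,U^{-4}$. For a good $\xi_0$, take the interval $J$ containing $\xi_T$ and pull it back along the orbit of $\xi_0$. Call the result a *model cell* $\Omega^0$.

At each time up to $T$, orbits starting in one model cell differ by at most $|J|$. Hence $T$ is constant on the cell, $W$ varies by a bounded factor, and $(G^T)'$ is constant up to a factor $1+O(|J|)$. The model cells lie in $I_*$, have disjoint interiors, and have total probability $1-O(U^{-6/5})$. Fix one good point in each cell. Using its orbit, set $u_\Omega=\xi_T/\sqrt\epsilon$ and $W_\Omega=W+U^{-2}$.

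**Step 3: shadowing.** For such an orbit, define
$$r_T=|J|,\qquad r_k=\Lambda^{-1}(r_{k+1}+C_1\epsilon/|\xi_k|)\quad(k<T),$$
where $C_1$ is a large constant. Then
$$r_k\le C\sqrt\epsilon/U=ChU^{-2},\qquad\sum r_k\le CW_\Omega.$$
By (2.2), $|\cos G(x)|\ge\Lambda|\sin x\cos x|$. Induction gives $|\cos\xi_k|\ge ch$ for $k\le T$. Together with (b) and (d), this shows that every $x$ with $|x-\xi_k|\le r_k$, $k<T$, satisfies
$$|x|>h,\qquad d\asymp|\xi_k|,\qquad d_1\asymp|\xi_{k+1}|,\qquad|s|\le C/h.$$
So Lemma 3.1 applies at these points, and $\sum_{k<T}\omega_k\le CW_\Omega$.

We construct nested subarcs $I_k$ that the true angle $x_k$ maps increasingly onto $[\xi_k-r_k,\xi_k+r_k]$, with $S_k:=\nu_k/\dot x_k\le CU^{-3}$. For $k=0$, use (a) and Step 1. Given $I_k$, the estimates (3.8) and (3.9) yield
$$\dot x_{k+1}=\big(G'(\xi_k)+O(r_k+\omega_k+S_k)\big)\dot x_k,$$
$$S_{k+1}\le\Lambda^{-1/2}S_k+C(\epsilon^{3/2}/|\xi_k|^3+\epsilon U^2).$$
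These preserve monotonicity and the bound on $S_k$. Since $\Lambda r_k=r_{k+1}+C_1\epsilon/|\xi_k|$, the first estimate in (3.8) shows that $x_{k+1}(I_k)$ covers the next interval. This defines $I_{k+1}$.

Summing the last recursion gives $\sum S_k\le C(U^{-3}+W/U+N\epsilon U^2)\le CW_\Omega$. Consequently
$$dx_T/dx_0=(G^T)'(\xi_0)\,(1+O(W_\Omega))\quad\text{on }I_T.$$
Let $\Omega$ be the subarc of $\Gamma$ corresponding to $I_T\cap x_T^{-1}(J)$. The density $\varphi_0$ is constant on $[\xi_0-\sqrt\epsilon,\xi_0+\sqrt\epsilon]$ up to a factor $1+O(U^{-25})$. Hence the image of $m_\Gamma|_\Omega$ under $x_T$ is at least
$$(1-CW_\Omega)\,\mathbb P(\Omega^0)\times(\text{uniform probability on }J).\tag{3.12}$$

The arcs $\Omega$ have disjoint interiors. Indeed, an interior point determines $T$ and $J$, and its orbit stays within $Ch$ of the model orbit. Two different inverse branches of $G^T$ on $J$ are at distance at least $c$ at some time.

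**Step 4: the long step.** At time $T$, parametrize the arc by $u=s/\sqrt\epsilon$. This parameter ranges over an interval of length $\asymp U^{-4}$, and $u=u_\Omega+O(U^{-4})$. We have
$$U^{-1/5}/2\le|u|\le2U,\qquad\iota=1/|u|,\qquad d\asymp\sqrt\epsilon|u|,\qquad\nu\le C\sqrt\epsilon\,U^{-3}.$$
Let $\zeta_1,\rho_1,\theta_1$ be the values at one point of the arc, and put $q=\lambda/(u^2+\theta_1)$. By (3.6) and (c), $\sqrt\epsilon\|\zeta_1-\zeta_\Gamma\|/\rho_1\le CU^{-1/4}$. Thus (d) and Lemma 3.2 give
$$\theta_1=\theta_\Gamma+O(U^{-1/4}),\qquad|\Psi_{\zeta_1}(u)|\ge U^{-1/5}/2.\tag{3.13}$$

Write $A_1\approx A_2$ if $A_1-A_2$ is $O(U^{-2})$ and has derivative $O(U^{-2}/|u|)$. By (3.2),
$$R\approx0,\quad R_0\approx0,\quad\frac\rho{\rho_1}\approx1,\quad\frac{\sqrt\epsilon(\zeta-\zeta_1)}{\rho_1}\approx0,\quad\frac{\nabla\rho(\zeta)}{\sqrt\epsilon}\approx\frac{\nabla\rho(\zeta_1)}{\sqrt\epsilon}.$$
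Substitution in (3.3) gives
$$\log(\epsilon\gamma)\approx\log q,\qquad\sqrt\epsilon(\zeta^+-\zeta_1)/\rho_1\approx-q\nabla\rho(\zeta_1)/\sqrt\epsilon.$$
Since $\rho_{\zeta_1}\ge1-\lambda$, the Lipschitz bound on $\nabla\log\rho$ gives $\log(\rho^+/\rho)\approx\log\rho_{\zeta_1}(q)$.

In (3.4) we have $1/\gamma=O(h^2)$, $\|Y\|\le C\epsilon U$ and $\|\dot Y\|\le CU^{-3}/|u|$. Hence $\log\|w+Y\|\approx0$. Altogether,
$$L^+\approx\log\frac{\sqrt\kappa\,|u|q}{\rho_{\zeta_1}(q)},\qquad u\frac{dL^+}{du}=\Psi_{\zeta_1}(u)+O(U^{-2}),\qquad\nu^+\le C\sqrt\epsilon.$$
By (3.13), $dL^+/du$ is constant up to a factor $1+O(U^{-3/2})$. Its modulus lies between $cU^{-6/5}$ and $CU^{1/5}$.

The new parameter interval therefore has length $l\asymp U^{-4}|dL^+/du|$, which lies in $[U^{-6},\log2]$. In the parameter $L^+$ we have $\nu^+\le C\sqrt\epsilon\,U^{-4}/l$. Since $|u|q\le\lambda/2$, we also have $c\sqrt\kappa/U\le|s^+|\le C_0\sqrt\kappa$. So the new curve is standard.

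**Step 5: conclusion.** Let $n_\Omega$ be $T+1$ plus the number of steps taken in Step 1, and put
$$p_\Omega=(1-CW_\Omega-CU^{-3/2})\,\mathbb P(\Omega^0).$$
Assertion (i) follows from (3.12) and Step 4. Assertion (ii) follows from (3.6), Step 4 and $\rho_{\zeta_1}(q)\ge1-\theta_1q$.

Step 2 gives $\sum\mathbb P(\Omega^0)W_\Omega\le CU^{-2}$. Thus the weights $p_\Omega$ omit only $O(U^{-6/5})$ of the probability in Lemma 3.3. Parts (i) and (ii) of that lemma now give (iii), because $T\le N$ and $\ell U^{-6/5}\le1/U$. □

We call the $n_\Omega$ steps in Proposition 3.1 a *cycle*. Call a function $\psi(u,\theta)$ on $\mathbb R\times[1,K]$ *admissible* if, uniformly in $\theta$, it is Lipschitz in $u$ and is $O(1/(1+u^2))$. Write $\bar\psi(\theta)=\pi^{-1}\int_{\mathbb R}\psi(u,\theta)\,du$.

**Proposition 3.2.** *Fix $\beta\in(0,1)$ and finitely many admissible functions. There is $t_0$ such that the following holds whenever $t_0\le t\le U^{1/10}$.*

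*For all $r\in[1,2]$ outside a set of length at most $\beta$, the orbit begins with $M=\lceil2t/\Delta\rceil$ cycles. Let the $j$th cycle end at time $n_j$, and let $u_j,\theta_j,W_j$ be its values of $u_\Omega,\theta_\Gamma,W_\Omega$. Then, for $j\le M$ and each of the given functions,*
$$|\sqrt\epsilon\,n_j-j\Delta|\le\beta t,\qquad\sum_{i\le j}W_i\le\beta t,\qquad\Big|\sum_{i\le j}\big(\psi(u_i,\theta_i)-\Delta\bar\psi(\theta_i)\big)\Big|\le\beta t.\tag{3.14}$$

*Proof.* Constants may now depend on the given functions. Define a Markov chain of standard curves, starting from the segment in (A3). It moves from $\Gamma$ to $\Gamma_\Omega$ with probability $p_\Omega$ and is killed with the remaining probability.

By Proposition 3.1(i), the surviving paths of length $M$ correspond to subsegments with disjoint interiors. The measure of each subsegment is at least the probability of its path. Length in $r$ is at most twice this measure. So it suffices to prove that the chain survives and satisfies (3.14) with probability at least $1-\beta/2$.

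The probability of being killed is at most $CMU^{-6/5}\le CU^{-1/10}$. Set all increments equal to zero from the killing time onward. Given the past and survival through cycle $i-1$, Proposition 3.1(iii) yields the following moments.

- The variable $\psi(u_i,\theta_i)$ has mean $\Delta\bar\psi(\theta_i)+O(U^{-6/5})$ and second moment $O(1/U)$.
- The variable $\sqrt\epsilon(n_i-n_{i-1})$ has mean $\Delta(1+O(1/U))$ and second moment $O(\ell^2/U^2)$.
- The variable $W_i$ has mean $O(U^{-2})$.

The accumulated errors in the means are $O(tU^{-1/5})$. The centered sums in the first two items are martingales with variance $O(t)$. By the inequalities of Doob and Markov, the probability of surviving and violating (3.14) is at most $C/(\beta^2t)+C/(\beta U)$. Take $t_0$ large; this also forces $U$ to be large. □

### 3.4. Rates of convergence

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and that $\{z_n\}$ is generated by Algorithm 3.1.*

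(i) *Let $1/2<\mu<1$. For all sufficiently large $\kappa$, every $r\in[1,2]$ and every $n$,*
$$c\,e^{-Cn/\kappa}\le D_n/D_0\le e^{-cn/\kappa}.$$

(ii) *Let $\mu>1$ and $\delta>0$. There is $t_0=t_0(\mu,K,K_0,\delta)$ such that, if $t=n/\sqrt\kappa$ lies in $[t_0,\kappa^{1/1000}]$, then*
$$\exp\Big(-\frac{2\sqrt K}\mu\,\frac n{\sqrt\kappa}\Big)\le\frac{D_n}{D_0}\le\exp\Big(-\frac1{2\mu\sqrt K}\,\frac n{\sqrt\kappa}\Big)$$
*for all $r\in[1,2]$ outside a set of length at most $\delta$.*

*Proof.* Lemma 2.1 and (A2) show that $D_n$ is nonincreasing and that
$$\log(D_n/D_0)\le-\frac{2-\lambda}2\sum_{k<n}\epsilon\gamma_k.\tag{3.15}$$

(i) Here $1<\lambda<2$, so $d_1\ge\lambda-1$ and
$$|F(s)|=(\lambda-1)|s|+\lambda/|s|\ge2\sqrt{\lambda(\lambda-1)}.$$
By (3.5), the range $\min\{K_0^{-1},\sqrt{\lambda(\lambda-1)}\}\le|s|\le C_0\sqrt\kappa$ is invariant. In this range $\gamma\asymp1$ and $|\log(\rho^+/\rho)|\le C\epsilon$. Apply (3.1) and (3.15).

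(ii) Apply Proposition 3.2 with a small $\beta\le\delta$ and with
$$\psi_1=\frac\lambda{u^2+\theta},\qquad\psi_2=\log\Big(1-\frac{(1+\beta)\lambda\theta}{u^2+\theta}\Big).$$
Put $j_-=\lfloor(1-\beta)t/\Delta\rfloor$ and $j_+=\lceil(1+\beta)t/\Delta\rceil$. Then $n_{j_-}\le n\le n_{j_+}$.

We have $\bar\psi_1=\lambda/\sqrt\theta\ge\lambda/\sqrt K$. Keeping only the long steps in (3.15), we obtain
$$\log(D_n/D_0)\le-\frac{(2-\lambda)\lambda}{2\sqrt K}\,t+C\beta t.$$
By (2.3), $\bar\psi_2=-2\sqrt\theta\,(1-\sqrt{1-(1+\beta)\lambda})$. Proposition 3.1(ii) and (3.1), used at time $n_{j_+}$, give
$$\log(D_n/D_0)\ge-2\sqrt K(1-\sqrt{1-\lambda})\,t-C\beta t-C.$$
Since $2-\lambda>1$ and $1-\sqrt{1-\lambda}<\lambda$, both bounds follow for small $\beta$ and large $t_0$. □

If $\mathcal C$ and $\mathcal Q$ are both affine, then $f(z)=\frac12\langle A(z-z^*),z-z^*\rangle$ for a positive semidefinite $A$, and $\Theta=z^*+\ker A$. Suppose that, after normalization,
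$$\operatorname{spec}A\subset\{0\}\cup[\epsilon,K\epsilon]\cup[1,1+K\epsilon].\tag{3.16}$$
Then (A1) and (A2) hold with $R_*=\infty$ and with $P$ the spectral projection of the last interval. In this case the rate has an exact constant, which does not depend on $K$.

**Theorem 3.2.** *Let $\mu>1$ and $\delta>0$. Suppose that the problem is affine and satisfies (3.16) and (A3). Let $E$ be the projection onto $\ker(A-\epsilon I)$, and assume that*
$$\alpha:=\|E(\bar z_0-z^*)\|/\operatorname{dist}(\bar z_0,\Theta)>0.$$
*There is $t_0=t_0(\mu,K,K_0,\delta)$ such that, if $t=n/\sqrt\kappa$ satisfies $t_0\log(e/\alpha)\le t\le\kappa^{1/1000}$, then*
$$\Big|\frac{\sqrt\kappa}n\log\frac{D_0}{D_n}-2\Big(1-\sqrt{1-\frac1\mu}\Big)\Big|\le\delta$$
*for all $r\in[1,2]$ outside a set of length at most $\delta$.*

*Proof.* Here $\bar y=0$ and $\zeta^+=(I-\gamma A)\zeta$. For $a\in[1,K]$ define
$$Z_j(a)=\sum_{k<n_j}\log|1-\epsilon\gamma_ka|.$$

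We first claim that, for any $\beta_1>0$ and sufficiently large $t_0$, the bounds
$$Z_j(a)\le-\Delta\sum_{i\le j}\varkappa(a,\theta_i)+\beta_1t,\qquad Z_j(1)\ge-\Delta\sum_{i\le j}\varkappa(1,\theta_i)-\beta_1t\tag{3.17}$$
hold for all $j\le M$ and $a\in[1,K]$, outside a set of $r$ of length at most $\beta_1$.

For small $\sigma>0$, consider the admissible functions
$$\psi_a=\log\Big(\Big|1-\frac{\lambda a}{u^2+\theta}\Big|+\frac{\sigma\lambda a}{u^2+\theta}\Big),\qquad\psi_0=\log\Big(1-\frac{(1+\sigma)\lambda}{u^2+\theta}\Big).$$
By (2.3) and Dini's theorem, $\bar\psi_a\to-\varkappa(a,\theta)$ and $\bar\psi_0\to-\varkappa(1,\theta)$ as $\sigma\downarrow0$, uniformly for $a,\theta\in[1,K]$.

Take a finite grid in $[1,K]$ of mesh $\sigma/2$. By Proposition 3.1(ii), the $i$th long step contributes at most $\psi_{a'}(u_i,\theta_i)$ to $Z_j(a)$, where $a'$ is a nearest grid point. It contributes at least $\psi_0(u_i,\theta_i)$ to $Z_j(1)$. The other steps of the cycle contribute between $-CW_i$ and $0$. Choose $\sigma$ small, and then apply Proposition 3.2 with $\beta\le\beta_1$ small. This proves (3.17).

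Next we show that the lowest modes dominate. Fix a small $\beta_2>0$. For $a\ge1+\beta_2$, formula (2.3) gives
$$\varkappa(a,\theta)-\varkappa(1,\theta)\ge\lambda\beta_2/\sqrt K.$$
Choose $\beta_1\le\min\{\delta,\lambda\beta_2^2/(4\sqrt K)\}$. If $j\Delta\ge\beta_2t$, then (3.17) yields
$$Z_j(a)-Z_j(1)\le-\lambda\beta_2^2t/(2\sqrt K)\qquad(a\ge1+\beta_2).$$
The number $\theta(\zeta)$ is the mean of $A/\epsilon$ under the normalized spectral measure of $A^{1/2}\zeta$. At time $n_j$, this measure gives $[1+\beta_2,K]$ a mass of at most
$$K\alpha^{-2}\exp(-\lambda\beta_2^2t/\sqrt K)\le\beta_2,$$
provided that $t_0$ is large. Hence $\theta_{j+1}\le1+C\beta_2$ whenever $j\Delta\ge\beta_2t$. It follows that
$$\Delta\sum_{i\le j}\varkappa(1,\theta_i)=\varkappa(1,1)\,j\Delta+O(\beta_2t)\qquad(j\le M).$$

By (3.1) and the spectral theorem,
$$c\,\alpha\,e^{Z_j(1)}\le D_{n_j}/D_0\le C\sup_{1\le a\le K}e^{Z_j(a)}.$$
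Since $\varkappa$ is nondecreasing in $a$, we obtain from (3.17)
$$\log(D_0/D_{n_j})=\varkappa(1,1)\,j\Delta+O\big(\beta_2t+\log(e/\alpha)\big).$$
Use this for the indices $j_\pm$ from the preceding proof, and note that $\varkappa(1,1)=2(1-\sqrt{1-\lambda})$. Taking $\beta_2$ small and $t_0$ large completes the proof. □

**Corollary 3.1.** *Let $H_1$ be finite-dimensional, let $\mathcal C\ne H_1$ be affine, and let $\mathcal Q$ be closed and convex. Suppose that an error bound as in Remark 3.1 holds on every ball, as it does for polyhedral $\mathcal Q$ [14]. Let $z_0$ have a density with bounded support, with $P_{\mathcal C}z_0\notin\Theta$ almost surely.*

*Apply Algorithm 3.1 to $(\tau B,\tau\mathcal Q)$. Let $\tau\to0$ and $n\tau\to\infty$, with $n\tau\le\tau^{-1/1000}$. If $\mu>1$, there are $c_1,c_2>0$ such that*
$$\mathbb P\big(e^{-c_2n\tau}\le D_n/D_0\le e^{-c_1n\tau}\big)\to1.$$
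*If $1/2<\mu<1$, then $D_0/D_n$ stays bounded in probability.*

*Proof.* Use Remark 3.1, and let $\bar z_0$ minimize $f$ on $z_0+\operatorname{ran}P$. As $\tau\to0$, almost surely
$$\|z_0-\bar z_0\|\to\operatorname{dist}(z_0,\mathcal C)>0,\qquad\sqrt{2f(\bar z_0)}/\tau\to\operatorname{dist}(BP_{\mathcal C}z_0,\mathcal Q)>0.$$
In each fibre $\bar z_0+\operatorname{ran}P$, use polar coordinates about $\bar z_0$ and cut the rays into dyadic segments. If $K_0$ and $R_*$ are large, the segment containing $z_0$ satisfies (A3) with probability as close to $1$ as we wish.

On each segment, the radial measure is comparable to a multiple of length. Fubini's theorem and absolute continuity therefore transfer Theorem 3.1 to the law of $z_0$. The exponents in Theorem 3.1(ii) do not depend on $K_0$. □

## 4. Example

Let $H_1=\mathbb R^2$, $H_2=\mathbb R$, $\mathcal C=\mathbb R\times\{0\}$, $\mathcal Q=\{0\}$ and $B(\zeta,y)=\sqrt\epsilon\,\zeta$. Then $f=(\epsilon\zeta^2+y^2)/2$. The best constant step contracts the error by the factor $(\kappa-1)/(\kappa+1)$, which gives a logarithmic rate of about $2/\kappa$.

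The starting points $z_0=(1,r)$ satisfy the hypotheses of Theorem 3.2 with $K=K_0=\alpha=1$. Table 1 lists the resulting rates.

**Table 1.** Leading term of $n^{-1}\log(D_0/D_n)$ given by Theorem 3.2.

| $\mu$ | $100/99$ | $4/3$ | $2$ (Polyak's step) | $25/9$ |
|---|---|---|---|---|
| Rate | $1.8/\sqrt\kappa$ | $1/\sqrt\kappa$ | $(2-\sqrt2)/\sqrt\kappa$ | $0.4/\sqrt\kappa$ |

The exceptional set cannot be omitted. In this example $\gamma=\lambda(1+s^2)/(\epsilon+s^2)$. If
$$s^2=\frac{\lambda(1+\epsilon)-2\epsilon}{2-\lambda(1+\epsilon)},$$
then $\gamma=2/(1+\epsilon)$ and $s^+=-s$. This orbit has $D_n/D_0=((\kappa-1)/(\kappa+1))^n$ for every $n$. Its starting point lies on a segment satisfying (A3) for a suitable $K_0$.

## 5. Conclusions

Under Assumption 3.1, the self-adaptive Yosida algorithm has a phase transition at $\mu=1$. For $1/2<\mu<1$, its cost is of order $\kappa$. For $\mu>1$ and most starting points, the cost is of order $\sqrt\kappa$ over the range $\sqrt\kappa\ll n\le\kappa^{0.501}$. As $\kappa\to\infty$, this range covers every accuracy of the form $\kappa^{-p}$. In the affine two-cluster case with the lowest mode excited, the constant is explicit.

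The results are asymptotic in $\kappa$, and the exponent $0.501$ has not been optimized. They describe the given iteration; methods that rescale the problem or exploit spectral clusters can be faster. We have not treated arbitrary spectra, the limit $n\to\infty$ at fixed $\kappa$ for $\mu>1$, the value $\mu=1$, inertial terms, or general maximal monotone operators.

## References

1. R. L. Adler, B. Weiss, The ergodic infinite measure preserving transformation of Boole, *Israel J. Math.*, **16** (1973), 263–278.
2. H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.*, **11** (1959), 1–16.
3. J. M. Altschuler, P. A. Parrilo, Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790.
4. V. Baladi, *Positive transfer operators and decay of correlations*, World Scientific, 2000.
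5. C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Probl.*, **18** (2002), 441–453.
6. C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, *J. Nonlinear Convex Anal.*, **13** (2012), 759–775.
7. Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, **8** (1994), 221–239.
8. D. Davis, D. Drusvyatskiy, L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791.
9. M. Dilshad, M. Akram, Md. Nasiruzzaman, D. Filali, A. A. Khidir, Adaptive inertial Yosida approximation iterative algorithms for split variational inclusion and fixed point problems, *AIMS Math.*, **8** (2023), 12922–12942.
10. D. Dolgopyat, Limit theorems for partially hyperbolic systems, *Trans. Amer. Math. Soc.*, **356** (2004), 1637–1689.
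11. C. He, W. Gao, B. Jiang, et al., New results on the Polyak stepsize: Tight convergence analysis and universal function classes, arXiv preprint, 2025.
12. M. Hirata, Poisson law for Axiom A diffeomorphisms, *Ergodic Theory Dynam. Systems*, **13** (1993), 533–556.
13. F. Hofbauer, G. Keller, Ergodic properties of invariant measures for piecewise monotonic transformations, *Math. Z.*, **180** (1982), 119–140.
14. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, **49** (1952), 263–265.
15. Z. Kalousek, Steepest descent method with random step lengths, *Found. Comput. Math.*, **17** (2017), 359–422.
16. G. Letac, Which functions preserve Cauchy laws?, *Proc. Amer. Math. Soc.*, **67** (1977), 277–286.
17. G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Probl.*, **28** (2012), 085004.
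18. B. T. Polyak, Minimization of unsmooth functionals, *USSR Comput. Math. Math. Phys.*, **9** (1969), 14–29.
19. L. Pronzato, H. P. Wynn, A. A. Zhigljavsky, *Dynamical search*, Chapman & Hall/CRC, 2000.
20. L. Pronzato, A. Zhigljavsky, Gradient algorithms for quadratic optimization with fast convergence rates, *Comput. Optim. Appl.*, **50** (2011), 597–617.
21. M. Raydan, B. F. Svaiter, Relaxed steepest descent and Cauchy–Barzilai–Borwein method, *Comput. Optim. Appl.*, **21** (2002), 155–167.
22. K. van den Doel, U. Ascher, The chaotic nature of faster gradient descent methods, *J. Sci. Comput.*, **51** (2012), 560–581.
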